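# A SHORT PROOF OF WEAK CONVERGENCE OF THE MODIFIED EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Huang combined the extragradient method for a monotone Lipschitz continuous mapping with a Mann step for a strict pseudo-contraction in a real Hilbert space. They proved that if the variational inequality and the fixed point problem have a common solution, and the parameters stay in compact subintervals of their admissible ranges, then the iterates converge weakly to a common solution, which is the strong limit of their projections onto the common solution set. We give a short self-contained proof of this theorem under the same hypotheses. One chain of inequalities yields the uniqueness of the weak cluster point, the convergence of the projections and the equality of the two limits. Apart from elementary algebra, the proof uses only the metric projection and the weak sequential compactness of bounded sets.

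2020 *Mathematics Subject Classification*: 47H09, 47J20, 47J25.

*Key words and phrases*: Extragradient method, Strict pseudo-contraction, Variational inequality, Fejér monotone sequence, Weak convergence.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$.

**Definition 1.1.** We call $A:C\to H$

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge 0$ whenever $x,y\in C$;

(ii) *$k$-Lipschitz continuous*, where $k>0$, if $\|Ax-Ay\|\le k\|x-y\|$ whenever $x,y\in C$.

**Definition 1.2.** For $0\le\kappa<1$, we call $S:C\to C$ a *$\kappa$-strict pseudo-contraction* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

When $\kappa=0$, the mapping $S$ is *nonexpansive*.

We write $F(S)$ for the fixed point set of $S$ and

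$$\Omega(A,C)=\{u\in C:\ \langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}$$

for the solution set of the variational inequality governed by $A$. The aim is to approximate a point of

$$\Gamma=F(S)\cap\Omega(A,C).$$

The extragradient method for variational inequalities goes back to Korpelevich [9], who worked in finite dimensions. Nadezhkina and Takahashi coupled it with a nonexpansive mapping as follows.

**Theorem 1.3.** (Nadezhkina and Takahashi [12]). *Assume that $A$ is monotone and $k$-Lipschitz continuous, $S$ is nonexpansive and $\Gamma\neq\emptyset$. Starting from $x_0\in C$, put*

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n),$$

*with $\lambda_n$ in a compact subinterval of $(0,1/k)$ and $\alpha_n$ in a compact subinterval of $(0,1)$. Then $\{P_\Gamma x_n\}$ converges strongly, and its limit is the weak limit of both $\{x_n\}$ and $\{y_n\}$.*

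Ceng and Huang [7, Theorem 3.3] reached the same conclusion for a $\kappa$-strict pseudo-contraction $S$, with $\alpha_n$ in a compact subinterval of $(\kappa,1)$, for the process

$$
\begin{cases}
x_0\in C,\\
y_n=P_C(x_n-\lambda_nAx_n),\\
t_n=P_C(x_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n,\qquad n\ge0.
\end{cases}\tag{1}
$$

Their proof relies on Rockafellar's theorem that $A$ plus the normal cone of $C$ is maximal monotone [15], on demiclosedness and convexity results from [10] and [17], and on a lemma of Takahashi and Toyoda about the convergence of projections [16]. It also contains a long estimate of $\|x_n-Sx_n\|$ and a two-subsequence argument of Opial type [14].

The shortest alternative known to us is assembled from standard results. One replaces Rockafellar's theorem by Minty's lemma [11], and regards $S$ as a relaxation of a firmly nonexpansive mapping, so that the demiclosedness principle applies (see Cegielski [5]). One then invokes the theory of Fejér monotone sequences, as summarized in [3, Fact 2.1]. The statement needed is derived there from three results of [2]: the weak convergence criterion (Theorem 5.5), the convergence of the projections (Proposition 5.7), and the identification of their limit (Corollary 5.11). The first of these can be bypassed, but one is still left with a Cauchy estimate for the projections and a separate argument to identify their limit.

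The present paper proves the theorem of Ceng and Huang at full strength and with less work than either route. We keep the classical plan of establishing Fejér monotonicity and then examining weak cluster points, and we save in three places.

(a) We take a weak cluster point first and estimate its distance to $P_\Gamma x_n$ directly. One displayed line (Lemma 3.2) then replaces all three results on Fejér monotone sequences.

(b) We prove the extragradient estimate for every comparison point in $C$. The same estimate then gives both Fejér monotonicity and the variational inequality at cluster points, so no second computation with the projections is needed.

(c) We use $S$ only through one inequality for $I-S$. It gives the descent of the Mann step, the closedness and convexity of $F(S)$, and the fixed point property of cluster points. The quantity $\|x_n-Sx_n\|$ never appears.

The ingredients have precedents, and our contribution is the economy of the argument. The statement of Lemma 3.2 is known [3, Fact 2.1(iv), (vii)]. Its proof here adapts the idea of Edelstein's asymptotic center [8]; for the link with projections, see [2, Proposition 11.18] and Arakcheev and Bauschke [1, Fact 3.3 and Proposition 3.7]. The estimate in (b) is Korpelevich's, in the form used by Nemirovski [13]. The inequality in (c) is due to Browder and Petryshyn [4], and its use at weak limits is a familiar device for inverse strongly monotone mappings. Lemma 3.1(i) is Minty's lemma, and Lemma 3.1(ii) is the usual description of a fixed point set by half-spaces (see, e.g., [6]). Everything we use from this list is proved below.

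## 2. PRELIMINARIES

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, respectively. A *weak cluster point* of a sequence is the weak limit of a subsequence. Every bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one.

The nearest point $P_Cx$ satisfies

$$\langle x-P_Cx,\;P_Cx-v\rangle\ge0,\qquad x\in H,\ v\in C.\tag{2}$$

In particular, $C$ contains the weak limit $x$ of any sequence in $C$: letting $v$ run through the sequence in (2) gives $-\|x-P_Cx\|^2\ge0$.

For a $\kappa$-strict pseudo-contraction $S$, we always write $B=I-S$. Expanding $\|Sx-Sy\|^2=\|(x-y)-(Bx-By)\|^2$ turns Definition 1.2 into

$$(1-\kappa)\|Bx-By\|^2\le2\langle Bx-By,\;x-y\rangle,\qquad x,y\in C.\tag{3}$$

## 3. WEAK CONVERGENCE THEOREM

We begin with two lemmas. The first describes $\Gamma$ by inequalities that are affine in the unknown point.

**Lemma 3.1.** *Let $A:C\to H$ be monotone and continuous, let $S:C\to C$ be a $\kappa$-strict pseudo-contraction, and let $w\in C$. Then*

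(i) *$w\in\Omega(A,C)$ if and only if $\langle Av,v-w\rangle\ge0$ for all $v\in C$;*

(ii) *$w\in F(S)$ if and only if $2\langle Bv,v-w\rangle\ge(1-\kappa)\|Bv\|^2$ for all $v\in C$.*

*Consequently, $\Gamma$ is closed and convex.*

*Proof.* (i) If $w\in\Omega(A,C)$, then $\langle Av,v-w\rangle\ge\langle Aw,v-w\rangle\ge0$. Conversely, given $y\in C$, take $v=w+s(y-w)$ with $0<s\le1$, divide by $s$ and let $s\to0$ to obtain $\langle Aw,y-w\rangle\ge0$.

(ii) If $Bw=0$, the inequality is (3). For the converse, take $v=w$.

For fixed $v$, each inequality defines a closed convex set of points $w$, and $\Gamma$ is the intersection of $C$ with all these sets. ∎

**Lemma 3.2.** *Let $D\subset H$ be nonempty, closed and convex, and let $\{x_n\}$ be Fejér monotone with respect to $D$, that is, $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in D$ and $n\ge0$. If $w\in D$ is a weak cluster point of $\{x_n\}$, then $P_Dx_n\to w$.*

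*Proof.* Put $p_n=P_Dx_n$ and $\ell=\lim_n\|x_n-w\|^2$, which exists because $w\in D$. For $m\ge n$, Fejér monotonicity at $p_n$ and the nearest point property give

$$\|x_m-w\|^2+2\langle x_m-w,w-p_n\rangle+\|w-p_n\|^2=\|x_m-p_n\|^2\le\|x_n-p_n\|^2\le\|x_n-w\|^2 .$$

Fix $n$ and let $m\to\infty$ along a subsequence for which $x_m\rightharpoonup w$. We get $\|w-p_n\|^2\le\|x_n-w\|^2-\ell$, and the right side tends to $0$ as $n\to\infty$. ∎

We can now prove the main result.

**Theorem 3.3.** (Ceng and Huang [7]). *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Assume that $A:C\to H$ is monotone and $k$-Lipschitz continuous, that $S:C\to C$ is a $\kappa$-strict pseudo-contraction with $0\le\kappa<1$, and that $\Gamma=F(S)\cap\Omega(A,C)\ne\emptyset$. Define $\{x_n\}$ and $\{y_n\}$ by (1), where*

$$0<a\le\lambda_n\le b<1/k,\qquad \kappa<c\le\alpha_n\le d<1,\qquad n\ge0.$$

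*Then there is $z\in\Gamma$ such that $x_n\rightharpoonup z$, $y_n\rightharpoonup z$ and $P_\Gamma x_n\to z$.*

*Proof.* All iterates lie in $C$ by convexity. Put $r_n=\|x_n-y_n\|^2+\|y_n-t_n\|^2$. We argue in three steps.

**Step 1.** *The sequence $\{x_n\}$ is Fejér monotone with respect to $\Gamma$, and $r_n\to0$, $Bt_n\to0$.*

For every $v\in C$,

$$
\begin{aligned}
\|x_n-v\|^2-\|t_n-v\|^2-r_n
&=2\langle x_n-t_n,t_n-v\rangle+2\langle x_n-y_n,y_n-t_n\rangle\\
&\ge2\lambda_n\langle Ay_n,t_n-v\rangle+2\lambda_n\langle Ax_n,y_n-t_n\rangle\\
&=2\lambda_n\langle Ay_n,y_n-v\rangle+2\lambda_n\langle Ax_n-Ay_n,y_n-t_n\rangle\\
&\ge2\lambda_n\langle Av,y_n-v\rangle-bk\,r_n .
\end{aligned}
$$

The first inequality is (2) for the two projections in (1). The second uses the monotonicity and Lipschitz continuity of $A$, together with $2\|x_n-y_n\|\|y_n-t_n\|\le r_n$. Thus

$$(1-bk)r_n+2\lambda_n\langle Av,y_n-v\rangle\le\|x_n-v\|^2-\|t_n-v\|^2,\qquad v\in C.\tag{4}$$

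Let $u\in\Gamma$. Since $x_{n+1}=t_n-(1-\alpha_n)Bt_n$ and $Bu=0$, inequality (3) gives

$$
\begin{aligned}
\|t_n-u\|^2-\|x_{n+1}-u\|^2&=2(1-\alpha_n)\langle Bt_n,t_n-u\rangle-(1-\alpha_n)^2\|Bt_n\|^2\\
&\ge(1-\alpha_n)(\alpha_n-\kappa)\|Bt_n\|^2 .
\end{aligned}
$$

Adding (4) with $v=u$, and using $\langle Au,y_n-u\rangle\ge0$, we obtain

$$(1-bk)r_n+(1-d)(c-\kappa)\|Bt_n\|^2\le\|x_n-u\|^2-\|x_{n+1}-u\|^2 .$$

Both coefficients on the left are positive. Hence $\{\|x_n-u\|\}$ is nonincreasing, the right side tends to $0$, and the claim follows. In particular, $\{x_n\}$, $\{y_n\}$ and $\{t_n\}$ are bounded, and their mutual differences tend to $0$.

**Step 2.** *Every weak cluster point $w$ of $\{x_n\}$ lies in $\Gamma$.*

Let $x_{n_i}\rightharpoonup w$. Then $w\in C$, and by Step 1 also $y_{n_i}\rightharpoonup w$ and $t_{n_i}\rightharpoonup w$. For fixed $v\in C$, the right side of (4) equals $\langle x_n-t_n,x_n+t_n-2v\rangle$, which tends to $0$. Since $\lambda_n\ge a$, it follows that $\langle Av,w-v\rangle\le0$. So $w\in\Omega(A,C)$ by Lemma 3.1(i). Next, $Bt_n\to0$ and (3) give

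$$(1-\kappa)\|Bw\|^2=\lim_{i\to\infty}(1-\kappa)\|Bt_{n_i}-Bw\|^2\le\lim_{i\to\infty}2\langle Bt_{n_i}-Bw,\;t_{n_i}-w\rangle=0,$$

so $w\in F(S)$.

**Step 3.** *Conclusion.*

By Lemma 3.1, $\Gamma$ is closed and convex. By Steps 1 and 2 and Lemma 3.2, every weak cluster point of $\{x_n\}$ is the strong limit of $\{P_\Gamma x_n\}$. The bounded sequence $\{x_n\}$ therefore has exactly one weak cluster point $z$, and $z\in\Gamma$. Hence $x_n\rightharpoonup z$ and $P_\Gamma x_n\to z$. Finally, $y_n\rightharpoonup z$ because $x_n-y_n\to0$. ∎

## 4. APPLICATIONS

The two applications given in [7] now rest on the proof above.

**Theorem 4.1.** ([7, Theorem 4.1]). *Assume that $A:H\to H$ is monotone and $k$-Lipschitz continuous, that $S:H\to H$ is a $\kappa$-strict pseudo-contraction, and that $Z=F(S)\cap A^{-1}0\neq\emptyset$. With $x_0\in H$ and $\lambda_n,\alpha_n$ as in Theorem 3.3, put*

$$y_n=x_n-\lambda_nAx_n,\qquad t_n=x_n-\lambda_nAy_n,\qquad x_{n+1}=\alpha_nt_n+(1-\alpha_n)St_n.\tag{5}$$

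*Then there is $z\in Z$ such that $x_n\rightharpoonup z$, $y_n\rightharpoonup z$ and $P_Zx_n\to z$.*

*Proof.* Testing the variational inequality with $v=u-Au$ shows that $\Omega(A,H)=A^{-1}0$. Apply Theorem 3.3 with $C=H$. ∎

Let $M:H\to2^H$ be maximal monotone and let $r>0$. By Minty's theorem [11], the resolvent $J_r^M=(I+rM)^{-1}$ is a single-valued nonexpansive mapping defined on all of $H$. Its fixed point set is $M^{-1}0$.

**Theorem 4.2.** ([7, Theorem 4.2]). *Assume that $A:H\to H$ is monotone and $k$-Lipschitz continuous, that $M:H\to2^H$ is maximal monotone, and that $Z=A^{-1}0\cap M^{-1}0\ne\emptyset$. Run (5) from $x_0\in H$ with $S=J_r^M$, where $r>0$, $0<a\le\lambda_n\le b<1/k$ and $0<c\le\alpha_n\le d<1$. Then there is $z\in Z$ such that $x_n\rightharpoonup z$, $y_n\rightharpoonup z$ and $P_Zx_n\to z$.*

*Proof.* Apply Theorem 4.1 with $\kappa=0$. ∎
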